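# Parallel Extragradient Methods for Multiple-sets Split Problems: a Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moradlou, Jouymandi and Akhavan Ghassabzade stated that their parallel extragradient method converges strongly to a solution of the multiple-sets split equilibrium problem in $p$-uniformly convex and uniformly smooth Banach spaces. We show that this theorem is false as stated, so it has no proof at full strength. In a Hilbert space, the iterates may have no strong cluster point, and their weak limit need not be a solution. We give a short proof of two corrected statements, under the original hypotheses and the condition that neither sequence of averaged step sizes tends to $1$, which cannot be omitted. First, the stated conclusion holds if the last step projects the starting point instead of the current iterate. Second, it holds for the unchanged method exactly when the iterates have a strong cluster point, and in particular in finite dimensions.

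*2020 Mathematics Subject Classification.* 47J25, 65K10, 90C25.

*Key words and phrases.* Bregman projection, multiple-sets split equilibrium problem, parallel extragradient method, shrinking projection, counterexample.

## 1. Introduction

Let $A\colon E_1\to E_2$ be a bounded linear operator between real Banach spaces. Let $C_1,\dots,C_r\subseteq E_1$ and $Q_1,\dots,Q_s\subseteq E_2$ be nonempty closed convex sets, with intersections $C$ and $Q$. Given bifunctions $f_i\colon C_i\times C_i\to\mathbb R$ and $g_j\colon Q_j\times Q_j\to\mathbb R$, the multiple-sets split equilibrium problem asks for $x^*\in C\cap A^{-1}(Q)$ such that, for all $i$ and $j$,
$$f_i(x^*,y)\ge0\quad\forall\,y\in C_i,\qquad g_j(Ax^*,w)\ge0\quad\forall\,w\in Q_j .$$
We write $\mathtt{ME}$ for the set of such points.

The extragradient method of Korpelevich [10] was developed for equilibrium problems in [14], and a version with Bregman distances appears in [6]. Kim and Dinh [9] gave parallel versions for the above problem in Hilbert spaces. Moradlou, Jouymandi and Akhavan Ghassabzade [11] proposed a Banach space version, which is Algorithm 3.1 below. Their main result [11, Theorem 3.10] asserts that, under conditions (A1)–(A5) below and $\mathtt{ME}\ne\emptyset$, its iterates satisfy
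$$x_n\to\varphi\in\mathtt{ME}\ \text{ in norm},\qquad\text{where }\varphi=\lim_{n\to\infty}\Pi_{\mathtt{ME}}x_n. \tag{1.1}$$

The proof in [11] obtains the Cauchy property by summing its inequality (3.21). The left side of that inequality contains $\|x_n-x_{n+1}\|$, whereas the preceding estimates only control $\|x_n-x_{n+1}\|^p$. This gap cannot be closed. We disprove (1.1) in Theorem 4.4, and Example 4.5 shows that even weak convergence to a solution can fail.

Failure of norm convergence is known for the proximal point method [7] and for alternating projections [8]. We borrow from Hundal [8] the idea of generating a convex set by a weakly null curve placed at decreasing heights. Bauschke and Tung [2, 3] have recently obtained simpler examples of such behavior from a Gaussian curve. Our curve is a polygonal line through multiples of the monomials, which allows every iterate of Algorithm 3.1 to be written down.

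In this paper we also prove two corrected forms of (1.1), both under the step size condition (3.1). Theorem 3.5 gives (1.1) for all the spaces and bifunctions of [11], after one symbol of the algorithm is changed. The change is the shrinking projection device of Takahashi, Takeuchi and Kubota [13], already combined with extragradient steps in [12]. Theorem 3.6 says exactly when the unchanged algorithm satisfies (1.1).

The proofs use no lemma of [11], no subdifferential calculus and no normal cones. A single inequality, (3.2), shows that $\mathtt{ME}$ is closed and convex, that the algorithm never cuts off a solution, and that a strong limit of the iterates is a solution.

## 2. Preliminaries

Let $E$ be a $p$-uniformly convex and uniformly smooth real Banach space, where $p\ge2$ and $1/p+1/q=1$. Then $E$ is reflexive. The derivative $J\colon E\to E^*$ of $\|\cdot\|^p/p$ is a norm-to-norm continuous bijection, and $\langle x,Jx\rangle=\|x\|^p=\|Jx\|^q$; see [5]. The Bregman distance is
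$$\Delta(x,y)=\frac1q\|Jx\|^q-\langle y,Jx\rangle+\frac1p\|y\|^p=\frac1p\|y\|^p-\frac1p\|x\|^p-\langle y-x,Jx\rangle .$$
We use the same symbols $J$ and $\Delta$ in every space. By Xu's inequality [15], there is $\tau>0$ such that
$$\tau\|x-y\|^p\le\Delta(x,y),\quad\forall\,x,y\in E. \tag{2.1}$$

It follows from the definition that $\Delta$ is jointly continuous, that $\Delta(x,\cdot)-\Delta(y,\cdot)$ is affine, and that $\Delta(y,y+tv)=o(t)$ as $t\to0$. Moreover, $\Delta(x,w)$ is a convex function of $Jx$, so
$$\Delta\Big(J^{-1}\sum_k\theta_kJx_k,\,w\Big)\le\sum_k\theta_k\Delta(x_k,w) \tag{2.2}$$
for finitely many weights $\theta_k\ge0$ with sum $1$.

The next lemma is the three-point inequality of Chen and Teboulle [4]. We include its proof.

**Lemma 2.1.** *Let $K\subseteq E$ be nonempty, closed and convex, let $\psi\colon K\to\mathbb R$ be convex and continuous, and let $x\in E$. Then $\psi+\Delta(x,\cdot)$ has a unique minimizer $y$ on $K$, and*
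$$\psi(y)+\Delta(x,y)+\Delta(y,w)\le\psi(w)+\Delta(x,w),\quad\forall\,w\in K.$$

*Proof.* Since $\psi$ has a continuous affine minorant, the continuous convex function $\psi+\Delta(x,\cdot)$ is coercive. By reflexivity it has a minimizer $y$. The function $G=\psi+\Delta(x,\cdot)-\Delta(y,\cdot)$ is convex. Hence, for $y_t=y+t(w-y)$ with $0<t\le1$,
$$t\big(G(w)-G(y)\big)\ge G(y_t)-G(y)\ge-\Delta(y,y_t)=o(t).$$
Thus $G(w)\ge G(y)$, which is the asserted inequality. Together with (2.1), it gives uniqueness. □

For $\psi=0$ the minimizer is the Bregman projection $\Pi_Kx$, and the lemma reads
$$\Delta(x,\Pi_Kx)+\Delta(\Pi_Kx,w)\le\Delta(x,w),\quad\forall\,w\in K. \tag{2.3}$$
In a Hilbert space with $p=2$, we have $J=I$ and $\Delta(x,y)=\frac12\|x-y\|^2$, and $\Pi_K$ is the metric projection.

## 3. Parallel extragradient methods

From now on $E_1$ and $E_2$ are $p$-uniformly convex and uniformly smooth. As in [11], each pair $(f,K)$ among the $(f_i,C_i)$ and $(g_j,Q_j)$ is subject to the following conditions.

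(A1) $f(x,x)=0$ for all $x\in K$.

(A2) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A3) $f$ is jointly norm continuous on $K\times K$.

(A4) $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $K$ for all $x\in K$.

(A5) $f(x,y)+f(y,z)\ge f(x,z)-c\,\Delta(x,y)-c\,\Delta(y,z)$ for all $x,y,z\in K$.

Here $c>0$ is the largest of the Lipschitz-type constants of [11], whose step size rule depends only on this maximum. Of (A4), our proofs use only convexity.

**Algorithm 3.1** ([11, Algorithm 3.3])**.**

*Step 0.* Fix $0<a\le b<1/c$ and $e>0$. Choose step sizes $\lambda_n^i,\gamma_n^j\in[a,b]\cap(0,1]$ and weights $\alpha_n^i,\beta_n^j\ge e$ with $\sum_i\alpha_n^i=\sum_j\beta_n^j=1$. Write $\lambda_{n,r}=\frac1r\sum_i\lambda_n^i$ and $\gamma_{n,s}=\frac1s\sum_j\gamma_n^j$.

*Step 1.* Take $x_0\in C$, and carry out Steps 2–6 for $n=0,1,2,\dots$.

*Step 2.* For each $i$, let
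$$y_n^i=\arg\min_{y\in C_i}\{\lambda_n^if_i(x_n,y)+\Delta(x_n,y)\},\qquad z_n^i=\arg\min_{y\in C_i}\{\lambda_n^if_i(y_n^i,y)+\Delta(x_n,y)\}.$$

*Step 3.* Let $z_n=J^{-1}\big(\lambda_{n,r}Jx_n+(1-\lambda_{n,r})\sum_i\alpha_n^iJz_n^i\big)$ and $t_n=\Pi_Q(Az_n)$.

*Step 4.* For each $j$, let
$$v_n^j=\arg\min_{w\in Q_j}\{\gamma_n^jg_j(t_n,w)+\Delta(t_n,w)\},\qquad u_n^j=\arg\min_{w\in Q_j}\{\gamma_n^jg_j(v_n^j,w)+\Delta(t_n,w)\}.$$

*Step 5.* Let $u_n=J^{-1}\big(\gamma_{n,s}Jt_n+(1-\gamma_{n,s})\sum_j\beta_n^jJu_n^j\big)$.

*Step 6.* Let $x_{n+1}=\Pi_{D_n}x_n$. Here $D_n=\bigcap_{k=0}^n\big(O_k\cap A^{-1}(U_k)\big)$, with $O_0=C$, $U_0=Q$ and, for $k\ge1$,
$$O_k=\{x\in C:\Delta(z_k,x)\le\Delta(x_k,x)\},\qquad U_k=\{w\in Q:\Delta(u_k,w)\le\Delta(t_k,w)\}.$$

In [11] the weights are also bounded above by a constant smaller than $1$. Our proofs do not need this bound, and our counterexamples satisfy it.

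**Algorithm 3.2** (Anchored method)**.** Proceed as in Algorithm 3.1, but in Step 6 let $x_{n+1}=\Pi_{D_n}x_0$.

Our convergence theorems assume that
$$\liminf_{n\to\infty}\lambda_{n,r}<1\quad\text{and}\quad\liminf_{n\to\infty}\gamma_{n,s}<1. \tag{3.1}$$
This is automatic if $b<1$, and hence whenever $c\ge1$. It is not assumed in [11], but Example 4.1 shows that it cannot be omitted.

Put $\kappa=1-bc>0$. The next lemma is the usual extragradient estimate (cf. [6, 14]). We state it for an arbitrary point $w$, rather than only for a solution, and this is what shortens the rest of the argument.

**Lemma 3.3.** *Let $(f,K)$ satisfy* (A1)–(A5)*, let $x\in K$ and let $\lambda\in[a,b]$. Let $y$ minimize $\lambda f(x,\cdot)+\Delta(x,\cdot)$ on $K$, and let $z$ minimize $\lambda f(y,\cdot)+\Delta(x,\cdot)$ on $K$. Then*
$$\Delta(z,w)+\kappa\big(\Delta(x,y)+\Delta(y,z)\big)\le\Delta(x,w)+\lambda f(y,w),\quad\forall\,w\in K. \tag{3.2}$$
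*Consequently, $\mathtt{ME}$ is closed and convex.*

*Proof.* Two applications of Lemma 2.1 give
$$\begin{aligned}\lambda f(x,y)+\Delta(x,y)+\Delta(y,z)&\le\lambda f(x,z)+\Delta(x,z),\\ \lambda f(y,z)+\Delta(x,z)+\Delta(z,w)&\le\lambda f(y,w)+\Delta(x,w).\end{aligned}$$
Adding them and using (A5), we obtain (3.2).

By (A2), every solution of the equilibrium problem for $(f,K)$ lies in the closed convex set $S=\{x\in K:f(v,x)\le0\ \forall\,v\in K\}$. Conversely, let $x\in S$. Taking $w=x$ in (3.2) forces $y=z=x$, and then (3.2) says that $f(x,w)\ge0$ for all $w\in K$. So $S$ is the solution set. Finally, $\mathtt{ME}$ is an intersection of such sets and of preimages of such sets under $A$. □

**Lemma 3.4.** *Suppose that $\mathtt{ME}\ne\emptyset$. For each of Algorithms* 3.1 *and* 3.2 *the following hold.*

(i) *The iterates are well defined, and the $D_n$ are decreasing closed convex sets containing $\mathtt{ME}$.*

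(ii) *If* (3.1) *holds and $x_n\to u$ in norm, then $u\in\mathtt{ME}$ and $\Pi_{\mathtt{ME}}x_n\to u$.*

*Proof.* (i) Fix $x^*\in\mathtt{ME}$. If $x_n\in C$, then Steps 2–5 are well defined by Lemma 2.1. Put
$$R_n=\sum_i\big(\Delta(x_n,y_n^i)+\Delta(y_n^i,z_n^i)\big),\qquad R_n'=\sum_j\big(\Delta(t_n,v_n^j)+\Delta(v_n^j,u_n^j)\big).$$
By (A2), $f_i(y_n^i,x^*)\le0$ and $g_j(v_n^j,Ax^*)\le0$. Averaging (3.2) by means of (2.2) therefore gives
$$\Delta(z_n,x^*)+\kappa e(1-\lambda_{n,r})R_n\le\Delta(x_n,x^*), \tag{3.3}$$
$$\Delta(u_n,Ax^*)+\kappa e(1-\gamma_{n,s})R_n'\le\Delta(t_n,Ax^*). \tag{3.4}$$
Thus $x^*\in O_n\cap A^{-1}(U_n)$. The inequalities defining $O_n$ and $U_n$ are continuous and affine. By induction, $D_n$ is closed and convex, it contains $\mathtt{ME}$, and $x_{n+1}\in C$ is well defined.

(ii) Each $D_n$ contains a tail of the sequence, and hence contains $u$. For $n\ge1$, the definition of $D_n$ and (2.3) yield
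$$\Delta(z_n,u)\le\Delta(x_n,u),\qquad\Delta(u_n,Au)\le\Delta(t_n,Au)\le\Delta(Az_n,Au).$$
By (2.1), the first inequality gives $z_n\to u$, and the second chain then gives $t_n\to Au$ and $u_n\to Au$.

Now (3.3) shows that $(1-\lambda_{n,r})R_n\to0$. By (3.1), $R_n\to0$ along a subsequence, and along it $y_n^i\to u$ and $z_n^i\to u$ for every $i$. For $w\in C_i$, (3.2) implies
$$f_i(y_n^i,w)\ge-\frac1a\,\big|\Delta(z_n^i,w)-\Delta(x_n,w)\big|.$$
Passing to the limit along the subsequence, we get $f_i(u,w)\ge0$ by (A3). The same argument with (3.4) and $t_n,v_n^j,u_n^j$ gives $g_j(Au,w)\ge0$ for $w\in Q_j$. Since $u\in D_0=C\cap A^{-1}(Q)$, we conclude that $u\in\mathtt{ME}$. Finally, $\Delta(\Pi_{\mathtt{ME}}x_n,u)\le\Delta(x_n,u)\to0$ by (2.3). □

**Theorem 3.5.** *Assume* (A1)–(A5)*,* (3.1) *and $\mathtt{ME}\ne\emptyset$. Then the sequence generated by Algorithm* 3.2 *satisfies* (1.1)*, with $\varphi=\Pi_{\mathtt{ME}}x_0$.*

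*Proof.* Let $\varphi=\Pi_{\mathtt{ME}}x_0$ and $m\ge n\ge1$. Both $x_m$ and $\varphi$ belong to $D_{n-1}$, and $x_n=\Pi_{D_{n-1}}x_0$. By (2.1) and (2.3),
$$\tau\|x_n-x_m\|^p\le\Delta(x_0,x_m)-\Delta(x_0,x_n),\qquad\Delta(x_0,x_n)\le\Delta(x_0,\varphi).$$
So $\{\Delta(x_0,x_n)\}$ is nondecreasing and bounded, and hence $\{x_n\}$ is a Cauchy sequence. By Lemma 3.4(ii), its limit $u$ lies in $\mathtt{ME}$ and equals $\lim_n\Pi_{\mathtt{ME}}x_n$. Since $\Delta(x_0,u)\le\Delta(x_0,\varphi)$, we have $u=\varphi$. □

For the unchanged algorithm we use the standard argument for Fejér monotone sequences (cf. [1, Chapter 5]).

**Theorem 3.6.** *Assume* (A1)–(A5)*,* (3.1) *and $\mathtt{ME}\ne\emptyset$. Then the sequence generated by Algorithm* 3.1 *is bounded, and it satisfies* (1.1) *if and only if it has a strong cluster point. In particular,* (1.1) *holds if the bounded subsets of $C\cap A^{-1}(Q)$ are relatively compact, for instance if $\dim E_1<\infty$.*

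*Proof.* By (2.3), $\{\Delta(x_n,w)\}$ is nonincreasing for every $w\in\bigcap_nD_n$. Taking $w\in\mathtt{ME}$ and using (2.1), we see that $\{x_n\}$ is bounded. A strong cluster point $u$ belongs to every $D_n$, so $\Delta(x_n,u)$ is nonincreasing and tends to $0$ along a subsequence. Hence $x_n\to u$, and Lemma 3.4(ii) gives (1.1). The converse is trivial. The last assertion follows because $x_n\in C\cap A^{-1}(Q)$ for $n\ge1$. □

**Remark 3.7.** Let $f_i(x,y)=\langle y-x,A_ix\rangle$ and $g_j(x,y)=\langle y-x,B_jx\rangle$, where $A_i\colon C_i\to E_1^*$ and $B_j\colon Q_j\to E_2^*$. The functions $\lambda f_i(v,\cdot)+\Delta(x,\cdot)$ and $\Delta\big(J^{-1}(Jx-\lambda A_iv),\cdot\big)$ differ by a constant, and similarly for $g_j$. Thus Algorithm 3.1 becomes the projection method [11, Algorithm 3.4] for split variational inequalities. When these bifunctions satisfy (A1)–(A5), Theorems 3.5 and 3.6 give the corresponding corrections of [11, Theorem 3.11].

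## 4. Counterexamples

In this section all spaces are Hilbert spaces, $p=2$, $r=s=2$, $A=I$, and all weights $\alpha_n^i,\beta_n^j$ equal $\frac12$.

### 4.1. Finite dimensional case

**Example 4.1.** Let $E_1=E_2=C_i=Q_j=\mathbb R$, $f_i(x,y)=y^2-x^2$ and $g_j=0$. Then $\mathtt{ME}=\{0\}$, and (A1)–(A5) hold with $c=\frac12$. Step 0 allows $\lambda_n^i=1$ and $\gamma_n^j=\frac12$. This choice gives $z_n=x_n$, $u_n=t_n$ and $D_n=\mathbb R$. Started at $x_0=1$, both algorithms stay at $1\notin\mathtt{ME}$. So the first half of (3.1) cannot be omitted. Exchanging the roles of $(f_i,\lambda_n^i)$ and $(g_j,\gamma_n^j)$ shows the same for the second half.

### 4.2. Infinite dimensional case

We now show that (1.1) can fail for Algorithm 3.1 even when (3.1) holds. In $L_2[0,1]$, define for $k\ge0$
$$\xi_k(t)=\rho_kt^k,\qquad d_k=\xi_k-\xi_{k+1},\qquad\text{where }\rho_0=1,\quad\rho_{k+1}=\frac{2k+4}{2k+3}\,\rho_k .$$

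**Lemma 4.2.** *The sequence $\{\xi_k\}$ converges weakly to $0$, every point of every segment $[\xi_k,\xi_{k+1}]$ has squared norm at least $\frac13$, and*
$$\langle d_k,\xi_m-\xi_{k+1}\rangle\le-\tfrac14\|d_k\|^2,\quad\forall\,m\ge k+2. \tag{4.1}$$

*Proof.* Integration gives
$$\langle d_k,\xi_m\rangle=\rho_m\Big(\frac{\rho_k}{k+m+1}-\frac{\rho_{k+1}}{k+m+2}\Big)=\frac{\rho_k\rho_m\,(k+2-m)}{(2k+3)(k+m+1)(k+m+2)}.$$
Hence $\langle d_k,\xi_m\rangle\le0$ for $m\ge k+2$, while $\langle d_k,\xi_{k+1}\rangle>0$ and
$$\frac{\langle d_k,\xi_k\rangle}{\langle d_k,\xi_{k+1}\rangle}=\frac{2(2k+3)^2}{(2k+1)(2k+4)}\le5.$$
Therefore $\|d_k\|^2\le4\langle d_k,\xi_{k+1}\rangle$, and (4.1) follows.

Since $(2k+4)^2\ge(2k+3)(2k+5)$, induction gives $\rho_k^2\ge(2k+3)/3$. So $\|\xi_k\|^2=\rho_k^2/(2k+1)\ge\frac13$. Because $\langle d_k,\xi_{k+1}\rangle>0$, the norm $\|\xi_{k+1}+\theta d_k\|$ increases with $\theta\in[0,1]$. This proves the bound on the segments, and also shows that $\|\xi_k\|\le\|\xi_0\|=1$. Thus $\rho_k\le\sqrt{2k+1}$, and $\langle\xi_k,t^m\rangle=\rho_k/(k+m+1)\to0$ for each $m$. As the polynomials are dense, $\xi_k\rightharpoonup0$. □

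Let $H=\mathbb R\times L_2[0,1]$, and call $h(\eta,\xi)=\eta$ the height of $(\eta,\xi)$. Put $\omega=\frac{15}{16}$ and $\delta=\omega^{60}$. Bernoulli's inequality gives $\delta\le\frac15$. Define
$$P_k=(\delta^k,\xi_k),\qquad K=\overline{\operatorname{conv}}\,\{P_k:k\ge0\}.$$
For $0<\eta\le1$, let $P(\eta)$ be the unique point of height $\eta$ on the polygonal line $\bigcup_k[P_k,P_{k+1}]$.

**Lemma 4.3.** *If $\delta^{k+1}\le\eta'<\eta\le\delta^k$, then $P(\eta')$ is the metric projection of $P(\eta)$ onto $K\cap\{h\le\eta'\}$.*

*Proof.* Put $\varepsilon=\delta^k-\delta^{k+1}$. We claim that
$$\langle d_k,\xi_m-\xi_{k+1}\rangle\le\frac{\delta^m-\delta^{k+1}}{\varepsilon}\,\|d_k\|^2,\quad\forall\,m\ge0. \tag{4.2}$$
Equality holds for $m=k$ and $m=k+1$. For $m\ge k+2$ the fraction is at least $-\delta/(1-\delta)\ge-\frac14$, so (4.1) applies. Next, (4.1) with $m=k+2$ and the Cauchy–Schwarz inequality give $\|d_l\|\le4\|d_{l+1}\|\le\delta^{-1}\|d_{l+1}\|$ for every index $l$. Hence, for $m<k$,
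$$\langle d_k,\xi_m-\xi_{k+1}\rangle\le\|d_k\|\sum_{l=m}^k\|d_l\|\le\|d_k\|^2\sum_{l=m}^k\delta^{l-k},$$
which is (4.2).

Let $\mu=\|d_k\|^2/\varepsilon$ and $L(\zeta,\xi)=\langle d_k,\xi\rangle-\mu\zeta$. By (4.2), $L(P_m)\le L(P_{k+1})=L(P_k)$ for all $m$. So the linear functional $L$ attains its maximum over $K$ at every point of $[P_k,P_{k+1}]$, and in particular at $P(\eta')$. For $w\in K$ with $h(w)\le\eta'$, it follows that
$$\langle P_k-P_{k+1},\,w-P(\eta')\rangle=L\big(w-P(\eta')\big)+(\mu+\varepsilon)\big(h(w)-\eta'\big)\le0.$$
Since $P(\eta)-P(\eta')$ is a positive multiple of $P_k-P_{k+1}$, this is the inequality that characterizes the metric projection. □

**Theorem 4.4.** *Let $E_1=E_2=C_i=H$, $Q_j=K$, $f_i(x,y)=h(x)h(y-x)$, $g_j=0$, $\lambda_n^i=\gamma_n^j=\frac12$ and $x_0=P_0$. Then* (A1)–(A5)*, the requirements of Step* 0 *and* (3.1) *hold, and $\mathtt{ME}\ne\emptyset$. Nevertheless, the sequence generated by Algorithm* 3.1 *has no strong cluster point. Hence Theorems* 3.10 *and* 3.11 *of* [11] *are false.*

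*Proof.* Conditions (A1), (A3) and (A4) are clear. The identities
$$f_i(x,y)+f_i(y,x)=-h(x-y)^2,\qquad f_i(x,y)+f_i(y,z)-f_i(x,z)=h(y-x)h(z-y)$$
give (A2), and (A5) with $c=1$. So $a=b=\frac12$ is admissible, and (3.1) holds. We have $\mathtt{ME}=K\cap\{h=0\}$. This set contains $0$, because $P_k\rightharpoonup0$ and $K$ is weakly closed.

Since $g_j=0$, we always have $u_n=t_n$ and $U_n=K$. Let $\nu=(1,0)\in H$. If $n\ge1$ and $\eta=h(x_n)>0$, then
$$y_n^i=x_n-\tfrac12\eta\nu,\qquad z_n^i=x_n-\tfrac14\eta\nu,\qquad z_n=x_n-\tfrac18\eta\nu,\qquad O_n=\{h\le\omega\eta\}.$$
We claim that
$$x_n=P(\omega^{n-1}),\quad\forall\,n\ge1.$$
As $D_0=K$, we have $x_1=x_0=P(1)$. If the claim holds up to $n$, then $D_n=K\cap\{h\le\omega^n\}$. Both $\omega^{n-1}$ and $\omega^n$ lie in $[\delta^{k+1},\delta^k]$ for $k=\lfloor(n-1)/60\rfloor$. Lemma 4.3 therefore gives $x_{n+1}=P(\omega^n)$, which proves the claim.

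By Lemma 4.2, $x_n\rightharpoonup0$ and $\|x_n\|^2\ge\frac13$ for all $n$. So no subsequence converges in norm. Finally, these data have the form in Remark 3.7, with $A_ix=h(x)\nu$ and $B_j=0$, so they also refute [11, Theorem 3.11]. □

Here the weak limit is still a solution. With one more coordinate, this fails too.

**Example 4.5.** Keep $x_n,z_n,t_n,O_n,D_n$ and $\mathtt{ME}$ from Theorem 4.4. Since $x_n\in K$, we have $\|t_n-x_n\|\le\|z_n-x_n\|\to0$. So $\{t_n\}$ has no strong cluster point, and the $1$-Lipschitz function
$$\chi(x)=\inf_{n\ge1}\big(2^{-n}+\|x-t_n\|\big)$$
is strictly positive on $H$. Note that $\chi(t_n)\le2^{-n}$ for $n\ge1$.

Consider the new problem with $E_1=E_2=C_i=H\times\mathbb R$, $Q_j=K\times[0,\infty)$ and
$$\tilde f_i\big((x,\sigma),(y,\sigma')\big)=h(x)h(y-x),\qquad\tilde g_j\big((x,\sigma),(y,\sigma')\big)=\chi(x)(\sigma'-\sigma).$$
Since $\chi>0$, the bifunction $\tilde g_j$ is pseudomonotone. For $X=(x,\sigma)$, $Y=(y,\sigma')$ and $Z=(z,\sigma'')$,
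$$\tilde g_j(X,Y)+\tilde g_j(Y,Z)-\tilde g_j(X,Z)=\big(\chi(y)-\chi(x)\big)(\sigma''-\sigma')\ge-\Delta(X,Y)-\Delta(Y,Z).$$
Thus (A1)–(A5) hold with $c=1$. The solution set is $\mathtt{ME}\times\{0\}\ne\emptyset$.

Run Algorithm 3.1 from $(x_0,1)$ with all step sizes $\frac12$. We claim that for $n\ge1$ its $n$th iterate is $(x_n,\sigma_n)$, where
$$\sigma_n=1-\frac18\sum_{k=1}^{n-1}\chi(t_k)\ge\frac78 .$$
This is clear for $n=1$. If it holds up to $n$, then Steps 2–5 give
$$\tilde z_n=(z_n,\sigma_n),\qquad\tilde t_n=(t_n,\sigma_n),$$
$$\tilde v_n^j=\tilde u_n^j=\big(t_n,\sigma_n-\tfrac12\chi(t_n)\big),\qquad\tilde u_n=\big(t_n,\sigma_n-\tfrac14\chi(t_n)\big).$$
Hence $\tilde O_n=O_n\times\mathbb R$, $\tilde U_n=K\times[0,\sigma_{n+1}]$ and $\tilde D_n=D_n\times[0,\sigma_{n+1}]$. The next iterate is therefore $(x_{n+1},\sigma_{n+1})$, as claimed. The iterates converge weakly to $(0,\lim_n\sigma_n)$, which is not a solution because $\lim_n\sigma_n\ge\frac78$.

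## 5. Conclusions

The main theorem of [11] does not hold as stated. Norm convergence fails for a monotone linear variational inequality in a Hilbert space, and conditions (A1)–(A5) do not even guarantee weak convergence to a solution. Under the hypotheses of [11] and the step size condition (3.1), the stated conclusion holds for the original method precisely when the iterates have a strong cluster point. Under the same assumptions it always holds once $\Pi_{D_n}x_n$ is replaced by $\Pi_{D_n}x_0$. Both positive results follow from the three-point inequality through the single estimate (3.2).
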